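# The Height of the Double Descent Peak in Multi-Head Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task learning (MTL) fits several tasks with one model, usually a shared layer followed by one head per task. For a linear model with a single head, Banayeeanzade, Soltanolkotabi and Rostami proved that label noise and task dissimilarity make the test error diverge at the interpolation threshold. Their experiments show that separate heads help, but their theory does not say by how much. This paper answers that question for linear networks with $p$ features and $T$ tasks. We prove a lower bound on the error of every multi-head interpolant. It shows that the divergence is unavoidable when $T\ll p$ or $T\gg p$. When $T$ is proportional to $p$ and each task has few samples, we show that the optimal peak is finite. Its height is governed by the binary entropy of the fraction of parameters in the heads. We find the height exactly when $T\le p/16$ or $T\ge16p$, and within a factor $\ln4<1.39$ otherwise. The bounds carry over to replay-based continual learning (CL).

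## 1 Introduction

A model with barely enough parameters to fit its training set tends to generalize badly. In linear regression with $\gamma$ parameters per sample, the error of interpolation has a pole $1/(\gamma-1)$ (Hastie et al., 2022), and no choice of interpolant removes it (Muthukumar et al., 2020). Banayeeanzade et al. (2025) computed the error exactly when one weight vector serves many tasks. They found that the same pole appears even with clean labels, because disagreement between tasks acts as noise.

Their experiments also examine a remedy: give each task its own head. This lowers the error, although a peak remains visible. Their formulas do not apply to this architecture, because a network with a trainable shared layer and trainable heads is bilinear, and its interpolants form a nonconvex set. We ask how far such a network can improve on the pole. More specifically:

- We prove a lower bound for every multi-head interpolant, for any number of tasks. With a fixed number of tasks, heads cannot improve the noise term of the single-head formula at a given $\gamma$.

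- With many small tasks, we show that the pole $1/(\gamma-1)$ is replaced, up to absolute constants, by $1/(\gamma-1+h(\theta))$. Here $\theta=T/(p+T)$ and $h$ is the binary entropy. As $\gamma\downarrow1$, the constant is exactly one whenever $T\le p/16$ or $T\ge16p$.

- We deduce the same limits for continual learners that fit a replay buffer, regardless of initialization or regularization.

## 2 Related Work

**Multi-Task Learning.** The closest work is Banayeeanzade et al. (2025), whose formula we recall as Theorem 3.1. Linear networks with a shared layer and separate heads are a standard model of transfer (Wu et al., 2020; Liu et al., 2026), and rates for estimating the shared subspace are known (Tripuraneni et al., 2021; Cai et al., 2026). Alrashdi et al. (2026) obtain exact double descent curves for tasks coupled through a regularizer. To our knowledge, the error forced by interpolation near the smallest possible width has not been determined.

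**Overparameterization and Double Descent.** Muthukumar et al. (2020) introduced the best interpolant as a benchmark and computed its error for linear models. Holzmüller (2021) and Ghosh & Belkin (2023) give lower bounds for general feature distributions. Huang et al. (2026) obtain several peaks from the zero pattern of the design. All these predictors are linear in their trained parameters. Theorem 3.3 shows that the pole can disappear for a bilinear model.

**Random Systems of Equations.** Our interpolation problem asks for a subspace that meets many random affine spaces. Bürgisser & Lerario (2020) study expected numbers of real solutions to incidence problems of this type, and Montanari & Subag (2023) study random nonlinear equations on the sphere. We borrow three techniques:

- the exponential form of Gordon's (1985) inequality, as used by Stojnic (2013);
- Edelman's (1988) comparison of Wishart eigenvalue densities;
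- the use of concentration to strengthen a second moment bound (Frieze, 1990).

## 3 Theoretical Results on Multi-Head MTL in Overparameterized Regimes

### 3.1 Problem Formulation

**Data Model.** There are $T$ tasks with $n$ samples each, and $N=nT$. Task $t$ has a feature matrix $X_t\in\mathbb R^{p\times n}$ with standard Gaussian entries, and
$$y_t=X_t^\top w_t^*+z_t,\qquad w_t^*=l_t+e_t,\qquad z_t\sim\mathcal N(0,\sigma^2I_n),\quad e_t\sim\mathcal N(0,\tau^2I_p/p).$$
All $X_t,z_t,e_t$ are independent. The shared structure $L=[l_1,\dots,l_T]$ is any deterministic matrix, and $r$ denotes its rank. The constants $\sigma,\tau\ge0$ are fixed, with $\nu^2:=\sigma^2+\tau^2>0$.

The parameter $\tau$ measures task dissimilarity: if all $l_t$ are equal, then $\mathbb E\|w_t^*-w_{t'}^*\|^2=2\tau^2$ for $t\ne t'$. Taking $\tau=0$ allows arbitrary deterministic tasks.

**Multi-Head Learners.** A network of width $k$ predicts task $t$ with $w_t=Ba_t$, where $B\in\mathbb R^{p\times k}$ is shared and $a_t\in\mathbb R^k$ is a head. Thus $W=[w_1,\dots,w_T]$ is any matrix of rank at most $k$. The number of free parameters is
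$$P=k(p+T-k).$$

**Generalization Error.** We study the least average error of an interpolant:
$$G(W)=\frac1T\sum_{t=1}^T\|w_t-w_t^*\|^2,\qquad G_k=\min\{G(W):\operatorname{rank}W\le k,\ X_t^\top w_t=y_t\text{ for all }t\}.$$
We set $G_k=\infty$ if there is no interpolant. A lower bound on $G_k$ applies to every interpolating learner, even one that knows the true tasks.

Our point of comparison is the single-head result.

**Theorem 3.1** (Banayeeanzade et al., 2025, Theorem 3.2). *Fix the task vectors and let $p\ge N+2$. The minimum-norm vector that fits all tasks has*
$$\mathbb E\,G=\frac{n}{Tp}\Big(1+\frac{N}{2(p-N-1)}\Big)\sum_{t,t'}\|w_t^*-w_{t'}^*\|^2+\frac{1-N/p}{T}\sum_t\|w_t^*\|^2+\frac{N\sigma^2}{p-N-1}.$$

Take $L=0$, average over the $e_t$, and let $T\to\infty$ with $p/N\to\gamma>1$. The formula becomes
$$\mathbb E\,G\to\tau^2+\frac{\nu^2}{\gamma-1}.\tag{1}$$

### 3.2 Main Results on Multi-Head MTL

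Let $h(\theta)=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$, and define
$$\Lambda=k(p+T-2k)\,h\Big(\frac{T-k}{p+T-2k}\Big).$$

**Theorem 3.2.** *Let $n\to\infty$ and $p-n\to\infty$, with $T$, $r$ and $1\le k<\min(p,T)$ varying arbitrarily. If $P<N$, then $G_k=\infty$ almost surely. If $P\ge N$, then with probability tending to one,*
$$\sqrt{G_k}+\tau\ \ge\ (1-o(1))\,\frac{\sqrt{N\big(\sigma^2+\tau^2(1-n/p)\big)}}{\sqrt{P-N+(r+2)T}+\sqrt\Lambda}.\tag{2}$$

We next show that this bound is sharp. Define the *few-shot regime* by
$$n\to\infty,\qquad \frac np\to0,\qquad \frac rn\to0,\qquad \frac T{p+T}\to\theta\in(0,1),\qquad \frac PN\to\gamma\in(1,\infty).$$
Here $k/n\to\gamma\theta$, and $\theta$ is the limiting fraction of parameters in the heads. Put
$$s(\theta)=\begin{cases}h(\theta)&\text{if }\min(\theta,1-\theta)\le1/17,\\ h(\theta)/\ln4&\text{otherwise.}\end{cases}$$

**Theorem 3.3.** *In the few-shot regime, with probability tending to one,*
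$$\frac{\nu^2}{\big(\sqrt{\gamma-1}+\sqrt{\gamma h(\theta)}\big)^2}-o(1)\ \le\ G_k-\tau^2\ \le\ \frac{\nu^2}{\max\{s(\theta),\ \gamma\theta-1,\ \gamma(1-\theta)-1\}}+o(1).\tag{3}$$
*In particular, if $\min(\theta,1-\theta)\le1/17$, the two limiting bounds on $G_k$ converge as $\gamma\downarrow1$ to*
$$\boxed{\ \tau^2+\frac{\sigma^2+\tau^2}{h(\theta)}\ }.\tag{4}$$

Appendix A contains the proofs. We draw five observations.

1. **With few tasks, the pole cannot be improved.** Fix $T$, take arbitrary deterministic tasks, and let $\sigma>0$. If $P/N\to\gamma>1$, then (2) gives $G_k\ge\sigma^2/(\gamma-1)-o(1)$, which is the noise term of Theorem 3.1. If $P-N=O(1)$, it gives
$$G_k\ge(1-o(1))\frac{\sigma^2p}{(T-k)\ln p}.$$

2. **With many tasks, heads cap the peak.** Let $M$ be the denominator on the right of (3). Since $\min(\theta,1-\theta)\le h(\theta)/\ln4\le M$, we have $\gamma-1\le4M$. The denominator on the left is at most $4(\gamma-1+h(\theta))$. Hence, up to $o(1)$,
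$$\frac14\cdot\frac{\nu^2}{\gamma-1+h(\theta)}\ \le\ G_k-\tau^2\ \le\ 6\cdot\frac{\nu^2}{\gamma-1+h(\theta)}.$$
Compared with (1), the network behaves as if it had about $Nh(\theta)$ additional parameters, although its threshold stays at $P=N$.

3. **A bounded peak requires balance.** Suppose $P\sim N$ and $r=o(n)$. Since $\Lambda\le2P\,h(T/(p+T))$, bound (2) diverges if $T/p$ tends to $0$ or $\infty$, provided $\sigma>0$ or $n/p$ stays away from one. Between these extremes, (3) gives the following heights.

   | $T/p$ | $(G_k-\tau^2)/\nu^2$ as $\gamma\downarrow1$ |
   |---|---|
   | $1/100$ or $100$ | $1/h(1/101)\approx18.0$ |
   | $1/16$ or $16$ | $1/h(1/17)\approx4.47$ |
   | $1/4$ or $4$ | between $1.99$ and $2.78$ |
   | $1$ | between $1.44$ and $2$ |

4. **Dissimilarity still acts as noise.** The peak depends on $\sigma^2+\tau^2$. It is therefore present with clean labels, even though each task has a private head.

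5. **Minimum-norm interpolation is optimal.** In the few-shot regime, the interpolant nearest to $L$ in Frobenius norm has error $G_k+o(1)$, by (9) below. For $L=0$, this is the multi-head analogue of the learner in Theorem 3.1. If all $l_t$ equal an unknown bounded vector $l$, one can center at $\hat l=N^{-1}\sum_tX_ty_t$ instead, since $\mathbb E\|\hat l-l\|^2=O(p/N+1/T)\to0$.

## 4 Theoretical Results on Replay-Based CL

Suppose the tasks arrive in order. The learner stores $m\le n$ samples from each, with indices chosen independently of the data. Call a width-$k$ network *replay-consistent* if it fits the final buffer and the last task. Both replay rules of Banayeeanzade et al. (2025) impose this constraint, and they differ only in which solution they select.

**Corollary 4.1.** *Theorem 3.2, with $m$ in place of $n$, bounds the error of every replay-consistent network. If $(m,p,T,k,r)$ is in the few-shot regime and $n\le p/2$, the least error of such a network satisfies (3) with $\gamma=\lim P/(mT)$.*

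In this regime, filling the buffer to the capacity of the network costs error at least $\tau^2+\nu^2/h(\theta)$ in the limit. No warm start can lower this cost.

## 5 Conclusion

Separate heads can remove the divergence in the single-head formula when the shared and private parameter counts are comparable. The optimal peak is then set by the entropy of their proportions. When either part dominates, the peak diverges for every interpolant. Appendix B states what remains open.

## References

- A. M. Alrashdi, O. Dhifallah, H. Sifaou. Asymptotic behavior of multi-task learning: implicit regularization and double descent effects. arXiv:2603.05060, 2026.
- A. Banayeeanzade, M. Soltanolkotabi, M. Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. *TMLR*, 2025. arXiv:2408.16939.
- P. Bürgisser, A. Lerario. Probabilistic Schubert calculus. *J. Reine Angew. Math.*, 2020.
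- T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
- A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
- N. Ghosh, M. Belkin. A universal trade-off between the model size, test loss, and training loss of linear predictors. *SIAM J. Math. Data Sci.*, 2023.
- Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.
- T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
- D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021.
- K. H. Huang, H. Ye, S. Laha, M. Austern. The zero pattern of a design matrix drives multiple descent in over-parameterized regression. arXiv:2607.24041, 2026.
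- M. Liu, C. Jung, R. Li, X. Feng, H. Zhao. Expectation error bounds for transfer learning in linear regression and linear neural networks. arXiv:2603.28739, 2026.
- A. Montanari, E. Subag. Solving overparametrized systems of random equations: I. Preprint, 2023.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- M. Stojnic. Negative spherical perceptron. arXiv:1306.3980, 2013.
- N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wu, H. Zhang, C. Ré. Understanding and improving information transfer in multi-task learning. *ICLR*, 2020.

## Appendix A: Proof of Theorems

### A.1 Useful Lemmas

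**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_*$ is the nuclear norm. We write $\|M\|_{(k)}$ for the Euclidean norm of the $k$ largest singular values, and $\psi=\Gamma'/\Gamma$. "With high probability" means with probability tending to one.

We use Gaussian concentration for Lipschitz functions and two standard facts about a standard Gaussian $X\in\mathbb R^{p\times m}$ with $m\le p$:

- Its singular values lie within $\sqrt m+x$ of $\sqrt p$ with probability at least $1-2e^{-x^2/2}$.
- For fixed $y\neq0$, the minimum-norm solution of $X^\top v=y$ has squared norm distributed as $\|y\|^2/\chi^2_{p-m+1}$ (Muirhead, 1982, §3.2).

Lemmas A.1–A.4 lead to the lower bound. Lemmas A.5–A.7 produce the matching interpolant.

**Lemma A.1.** *Let matrices $X_t$, vectors $H_t,g_t$ and scalars $\zeta_t$ be independent standard Gaussians of compatible sizes. For $\xi=(\xi_t)$ and $\lambda=(\lambda_t)$ ranging over compact sets, define*
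$$Y=\sum_t\big(\xi_t^\top X_t\lambda_t+\zeta_t\|\xi_t\|\|\lambda_t\|\big),\qquad Y'=\sum_t\big(\|\lambda_t\|\langle H_t,\xi_t\rangle+\|\xi_t\|\langle g_t,\lambda_t\rangle\big).$$
*For continuous deterministic $f$, the variable $\min_\xi\max_\lambda(Y+f)$ stochastically dominates $\min_\xi\max_\lambda(Y'+f)$. The same holds for $\min_\lambda\max_\xi$. Moreover, $\mathbb E\max Y\le\mathbb E\max Y'$.*

*Proof.* The covariance of $Y$ minus that of $Y'$, at $(\xi,\lambda)$ and $(\xi',\lambda')$, is
$$\sum_t\big(\|\xi_t\|\|\xi'_t\|-\langle\xi_t,\xi'_t\rangle\big)\big(\|\lambda_t\|\|\lambda'_t\|-\langle\lambda_t,\lambda'_t\rangle\big).$$
This is nonnegative, and it vanishes if $\xi=\xi'$ or $\lambda=\lambda'$. These are the hypotheses of Gordon's inequality and of Slepian's inequality. ∎

**Lemma A.2.** *For $m\ge1$ and $\beta\ge0$, let $\Psi_m(\beta)=\frac12\int_0^\beta(x+\sqrt{x^2+4m})\,dx$. Then*
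$$\mathbb Ee^{\beta\chi_m}\le e^{\Psi_m(\beta)},\qquad \mathbb Ee^{-\beta\chi_{m+1}}\le e^{\beta^2/2-\Psi_m(\beta)}.$$
*Also $\Psi_{cm}(\sqrt c\,\beta)=c\Psi_m(\beta)$ and $\Psi_m(\beta)\le\beta^2/2+\beta\sqrt m$.*

*Proof.* Under the density proportional to $x^{m-1}e^{-x^2/2+\beta x}$ on $x>0$, integration by parts gives $\mathbb Ex^2-\beta\mathbb Ex=m$. Jensen's inequality then gives $\mathbb Ex\le\Psi_m'(\beta)$.

Under the density proportional to $x^me^{-x^2/2-\beta x}$, we get $\mathbb Ex+\beta=m\mathbb E(1/x)\ge m/\mathbb Ex$. Hence $\mathbb Ex\ge\Psi_m'(\beta)-\beta$.

The first mean is $\frac d{d\beta}\ln\mathbb Ee^{\beta\chi_m}$, and the second is $-\frac d{d\beta}\ln\mathbb Ee^{-\beta\chi_{m+1}}$. Integrating proves both bounds. The last two claims follow from the definition of $\Psi_m$. ∎

**Lemma A.3.** *Let $H\in\mathbb R^{p\times T}$ be standard Gaussian and $1\le k<\min(p,T)$. For measurable $f\ge0$,*
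$$\mathbb Ef(\|H\|_{(k)})\le e^{\Lambda/2}\,\mathbb Ef(\chi_P).$$
*Moreover, $\ln p\le\Lambda\le k(p+T)\,h(T/(p+T))$.*

*Proof.* The first claim is symmetric in $p$ and $T$, so assume $T\le p$. The ordered eigenvalues of $H^\top H$ have density (Muirhead, 1982, §3.2)
$$\frac1{Z_{T,p}}\prod_i\mu_i^{(p-T-1)/2}e^{-\mu_i/2}\prod_{i<j}(\mu_i-\mu_j),\qquad Z_{T,p}=\frac{2^{pT/2}}{\pi^{T/2}}\prod_{i=0}^{T-1}\Gamma\Big(\frac{p-i}2\Big)\Gamma\Big(\frac{T-i}2\Big).$$
For $i\le k<j$, bound $\mu_i-\mu_j$ by $\mu_i$. Drop the constraint $\mu_k>\mu_{k+1}$ and integrate out the last $T-k$ eigenvalues.

What remains is a constant times the eigenvalue density of a $k\times k$ Wishart matrix with $p+T-k$ degrees of freedom. The trace of that matrix is $\chi_P^2$. The constant is
$$\frac{Z_{k,p+T-k}Z_{T-k,p-k}}{Z_{T,p}}=\prod_{j=1}^k\frac{\Gamma(\frac{p+T-2k+j}2)\Gamma(\frac j2)}{\Gamma(\frac{p-k+j}2)\Gamma(\frac{T-k+j}2)}.$$
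Since $\psi'$ is decreasing and $\psi'(z+\frac12)\le1/z$, its logarithm is
$$\sum_{j=1}^k\int_0^{p-k}\!\!\int_0^{T-k}\frac14\psi'\Big(\frac{x+y+j}2\Big)dy\,dx\le\frac k2\int_0^{p-k}\!\!\int_0^{T-k}\frac{dy\,dx}{x+y}=\frac\Lambda2.$$
The last equality holds for either order of $p$ and $T$. Enlarging the rectangle to $[0,p]\times[0,T]$ gives the upper bound on $\Lambda$. Restricting it to $y\le1$ gives $\Lambda\ge k\ln(p-k+1)\ge\ln p$. ∎

The next lemma reduces both noise and dissimilarity to a fixed label vector.

**Lemma A.4.** *Let $n\le p$ and $b=(\sqrt n,0,\dots,0)^\top\in\mathbb R^n$. The sets $\{w:X_t^\top w=y_t\}$, $t\le T$, have the same joint law as*
$$l_t+\rho_t\{v:\hat X_t^\top v=b\},\qquad t\le T.$$
*Here the pairs $(\hat X_t,\rho_t)$ are i.i.d., $\hat X_t$ is standard Gaussian, and $\rho_t>0$. If $n\to\infty$ and $p-n\to\infty$, then $\rho_t^2/(\sigma^2+\tau^2(1-n/p))\to1$ in $L^1$.*

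*Proof.* Drop the index $t$. We can write
$$y-X^\top l=(\tau^2X^\top X/p+\sigma^2I)^{1/2}\zeta,$$
with $\zeta$ standard Gaussian and independent of $X$. The variable $Q=\|\zeta\|^2/\zeta^\top(X^\top X)^{-1}\zeta$ is $\chi^2_{p-n+1}$ and independent of $\zeta$. Consider
$$\mathcal A=\{v:X^\top v=y-X^\top l\},\qquad\mathcal A'=\{v:X^\top v=\sqrt n\,\zeta/\|\zeta\|\}.$$
Their squared distances from the origin are $\|\zeta\|^2(\tau^2/p+\sigma^2/Q)$ and $n/Q$. Define $\rho^2$ as the ratio:
$$\rho^2=\frac{\|\zeta\|^2}n\Big(\sigma^2+\frac{\tau^2Q}p\Big).$$
This has the stated limit.

Given $(X^\top X,\zeta)$, both $\mathcal A$ and $\rho\mathcal A'$ are orthogonally invariant random affine spaces, with the same dimension and the same distance from the origin. The orthogonal group acts transitively on such spaces, so their conditional laws agree. Finally, $\mathcal A'=\{v:\hat X^\top v=b\}$ for $\hat X=XO$, with an orthogonal $O$ depending only on $\zeta$. ∎

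We write $X_t$ for $\hat X_t$ from now on. The next inequality determines the constant in the upper bound.

**Lemma A.5.** *For $x,y\in[0,1)$ and $q=xy$,*
$$-\ln(1-q^2)+2s(\theta)\frac q{1+q}\le-\theta\ln(1-x^2)-(1-\theta)\ln(1-y^2).$$

*Proof.* Write $c=\theta(1-\theta)$ and $h=h(\theta)$, and assume $q>0$. The right side is convex in $(\ln x,\ln y)$. Its minimum subject to $xy=q$ is therefore the stationary point
$$x^2=\frac\mu{\mu+\theta},\qquad y^2=\frac\mu{\mu+1-\theta},\qquad\text{where}\quad q^2=\frac{\mu^2}{\mu^2+\mu+c}.$$
Let $\phi(q)$ be this minimum plus $\ln(1-q^2)$. We must show $\phi(q)\ge2s(\theta)q/(1+q)$. Explicitly,
$$\phi=\theta\ln\Big(1+\frac\mu\theta\Big)+(1-\theta)\ln\Big(1+\frac\mu{1-\theta}\Big)+\ln\frac{\mu+c}{\mu^2+\mu+c}.$$
Letting $\mu\to0$ and $\mu\to\infty$ gives $\phi(0)=0$ and $\phi(1)=h$.

Put $\omega(q)=\sqrt{q^2+4c(1-q^2)}$. The derivative of the minimum in $q$ is $2\mu/q=(q+\omega)/(1-q^2)$. Hence
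$$\phi'(q)=\frac{4c}{q+\omega(q)},\qquad h=\int_0^1\frac{4c\,dq}{q+\omega(q)}.\tag{5}$$

*General $\theta$.* The function $\omega$ is nondecreasing and at most one. Thus $(q+\omega)/(1+q)=1-(1-\omega)/(1+q)$ is nondecreasing, and $\phi$ is concave as a function of $\ln(1+q)$. Therefore
$$\phi(q)\ge\frac{h\ln(1+q)}{\ln2}\ge\frac{2h}{\ln4}\cdot\frac q{1+q}.$$

*The case $\min(\theta,1-\theta)\le1/17$.* By (5), $h/c$ decreases with $c$, and $h/\sqrt c$ increases with $c$. At $\theta=1/17$,
$$4c<0.222<h<0.224<\sqrt c.$$
So $4c<h<\sqrt c$ throughout this range.

The function $\phi(q)-2hq/(1+q)$ vanishes at both endpoints. Its derivative has the sign of
$$f(q)=2c(1+q)^2-h(q+\omega(q)).$$
We have $f(0)=2\sqrt c(\sqrt c-h)>0$ and $f(1)=2(4c-h)<0$. Also $f''=4c-4hc(1-4c)/\omega^3$ is increasing, so $f$ is concave up to some point and convex afterwards. Such a function changes sign only once, from positive to negative. Hence $\phi(q)\ge2hq/(1+q)$. ∎

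**Notations for the few-shot regime.** Recall that $k\asymp n=o(T)$ and $p\asymp T$. Draw $u=UA$, where $U$ is a uniformly random $p\times k$ orthonormal frame and $A$ has independent uniform unit columns $a_t\in\mathbb R^k$. There is a sequence $\varepsilon_n\to0$ such that $\|\frac kTAA^\top-I\|_{\rm op}\le\varepsilon_n$ with high probability (Vershynin, 2018, Theorem 4.6.1). Call $u$ *regular* when this holds.

For regular $u$, let $\Pi_c$ and $\Pi_r$ project onto its column and row spaces. Define
$$\Pi(M)=\Pi_cM+(I-\Pi_c)M\Pi_r.$$
This is the orthogonal projection onto the tangent space of the rank-$k$ matrices at $u$. Its values have rank at most $2k$. Let
$$\Xi(u)=\Big\{\xi=\Pi(\xi):\ \|\xi\|_{\rm op}\le\frac{4(\sqrt p+\sqrt T)}{\sqrt n},\quad\sum_t\langle\xi_t,u_t\rangle^2\le\frac{2T}n\Big\}.$$
Every $\xi\in\Xi(u)$ has $\|\xi\|=O(\sqrt T)$.

Let $\mathcal B$ be the set of $\lambda=(\lambda_1,\dots,\lambda_T)$ with $\lambda_t\in\mathbb R^n$ and $\|\lambda_t\|\le1$. Let $R(\lambda)$ have columns $X_t\lambda_t/\sqrt n$, and define
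$$\mathcal M(X,u)=\min_{\lambda\in\mathcal B}\Big[\max_{\xi\in\Xi(u)}\langle R(\lambda),\xi\rangle-(\gamma-\sqrt\gamma)\|\lambda\|^2\Big].$$
A bound $\mathcal M\ge-o(T)$ says that the constraints are well conditioned near $u$. It will let us turn an approximate fit into an exact one.

Put $X_t^u=(I-u_tu_t^\top)X_t$. Cauchy–Schwarz gives
$$\begin{aligned}|\mathcal M(X,u)-\mathcal M(X',u)|&\le O(\sqrt{T/n})\,\|X-X'\|,\\|\mathcal M(X,u)-\mathcal M(X^u,u)|&\le\frac{\sqrt{2T}}n\Big(\sum_t\|X_t^\top u_t\|^2\Big)^{1/2}.\end{aligned}\tag{6}$$

**Lemma A.6.** *In the few-shot regime:*

*(i) $\mathbb E\max_{\lambda\in\mathcal B}\|R(\lambda)\|_{(2k)}=O(\sqrt T)$.*

*(ii) There is a sequence $\delta_n\to0$ such that $\Pr(\mathcal M(X^u,u)\ge-\delta_nT)\to1$, uniformly over fixed regular $u$.*

*Proof.* (i) Apply the last part of Lemma A.1 over $\lambda\in\mathcal B$ and matrices $\xi$ with rank at most $2k$ and $\|\xi\|\le1$. By Jensen's inequality, removing the $\zeta_t$ terms cannot increase the expected maximum. The quantity in (i) is thus at most
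$$n^{-1/2}\big(\sqrt{2k}\,\mathbb E\|H\|_{\rm op}+\sqrt N\big)=O(\sqrt T).$$

(ii) By (6), it suffices to treat $\mathcal M(X,u)$. Apply Lemma A.1 with $\min_\lambda\max_\xi$. After division by $\sqrt n$, the $\zeta_t$ terms are at most $\|\zeta\|\|\xi\|/\sqrt n=o(T)$ with high probability. It remains to bound $Y'$ from below.

For $\alpha\in[0,1]^T$, set $\xi(\alpha)=\Pi(H\operatorname{diag}\alpha)/\sqrt n$. With high probability,
$$\|H\|_{\rm op}\le2(\sqrt p+\sqrt T),\qquad\sum_t\langle H_t,u_t\rangle^2\le2T.$$
On this event all $\xi(\alpha)$ lie in $\Xi(u)$, because $\langle\xi_t(\alpha),u_t\rangle=\alpha_t\langle H_t,u_t\rangle/\sqrt n$.

Regularity gives $(\Pi_r)_{tt}=a_t^\top(AA^\top)^{-1}a_t=(1+o(1))k/T$ for every $t$. Hence
$$\mathbb E\|\xi(\alpha)\|^2=\frac1n\sum_t\alpha_t^2\big(k+(p-k)(\Pi_r)_{tt}\big)=(\gamma+o(1))\|\alpha\|^2.$$

Fix $\delta>0$. The norm $\|\xi(\alpha)\|$ is $n^{-1/2}$-Lipschitz in $H$, so it deviates from its mean by $\delta\sqrt T$ with probability at most $2e^{-\delta^2N/2}$. A grid of mesh $\delta$ in $[0,1]^T$ has $e^{O(T)}=e^{o(N)}$ points. Rounding $\alpha$ to the grid moves $\xi(\alpha)$ by at most $2\delta\sqrt{2k/n}\,\|H\|_{\rm op}=O(\delta\sqrt T)$. Since $\delta$ is arbitrary, with high probability
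$$\|\xi(\alpha)\|=\sqrt\gamma\,\|\alpha\|+o(\sqrt T)\quad\text{for all }\alpha.$$

Given $\lambda$, choose $\alpha_t=\|\lambda_t\|$ and $\xi=\xi(\alpha)$. Since $\sum_t(\|g_t\|/\sqrt n-1)^2=o(T)$ with high probability,
$$Y'/\sqrt n\ge\|\xi\|^2-\|\xi\|\big(\|\alpha\|+o(\sqrt T)\big)\ge(\gamma-\sqrt\gamma)\|\lambda\|^2-o(T).$$
All estimates are uniform in $u$. ∎

**Lemma A.7.** *In the few-shot regime, with high probability there is a matrix $V$ of rank at most $k$, with $\|V\|^2\le(1+o(1))T/s(\theta)$, such that $X_t^\top v_t=b$ for all but $o(T)$ tasks.*

*Proof.* Write $s=s(\theta)$. We fit $\sqrt s\,b$ with squared norm $(1+o(1))T$ and rescale at the end.

**Step 1: second moment.** Let $\eta=1/n$, and define
$$F(u)=\exp\Big(-\frac1{2\eta^2}\sum_t\|X_t^\top u_t-\sqrt s\,b\|^2\Big),$$
$$Z(X)=\mathbb E_u\big[F(u)\,\mathbf 1\{u\text{ regular},\ \mathcal M(X^u,u)\ge-\delta_nT\}\big].$$
For every $u$ with unit columns,
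$$\mathbb E_XF(u)=\bar F:=\Big(\frac{\eta^2}{1+\eta^2}\Big)^{N/2}e^{-sN/(2(1+\eta^2))}.$$
For fixed $u$, the variable $F(u)$ is independent of $X^u$. Lemma A.6(ii) therefore gives $\mathbb EZ\ge\bar F/2$ for large $n$.

Let $u'=U'A'$ be an independent copy of $u$. Put $q_t=\langle u_t,u'_t\rangle$ and $\tilde q_t=q_t/(1+\eta^2)$. The bivariate Gaussian density gives
$$\begin{aligned}\frac{\mathbb E_XF(u)F(u')}{\bar F^2}&=\prod_t(1-\tilde q_t^2)^{-n/2}\exp\Big(\frac{sn}{1+\eta^2}\cdot\frac{\tilde q_t}{1+\tilde q_t}\Big)\\&\le\prod_t(1-q_t^2)^{-n/2}\exp\Big(\frac{sn|q_t|}{1+|q_t|}\Big).\end{aligned}$$
Factor $|q_t|=\alpha_t\beta_t$, where $\beta_t=\|U'^\top u_t\|$. By Lemma A.5, the last product is at most
$$\prod_t(1-\alpha_t^2)^{-\theta n/2}\ \prod_t(1-\beta_t^2)^{-(1-\theta)n/2}.\tag{7}$$
We fix a regular $u$ and average (7) over all $u'$.

Given $U'$, the $\alpha_t^2$ are independent $\mathrm{Beta}(\frac12,\frac{k-1}2)$ variables. Since $\theta n/k\to1/\gamma<1$, we have $\mathbb E(1-\alpha_t^2)^{-\theta n/2}\to(1-1/\gamma)^{-1/2}$. The first product thus has conditional mean $e^{O(T)}$.

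For the second product, put $\Sigma=U^\top(I-U'U'^\top)U$, so that $1-\beta_t^2=a_t^\top\Sigma a_t$ and $0\prec\Sigma\preceq I$. Jensen's inequality and regularity give
$$-\sum_t\ln(a_t^\top\Sigma a_t)\le\operatorname{tr}\big(AA^\top(-\ln\Sigma)\big)\le-(1+\varepsilon_n)\frac Tk\ln\det\Sigma.$$
The second product is therefore at most $(\det\Sigma)^{-\kappa/2}$, where
$$\kappa=(1+\varepsilon_n)(1-\theta)nT/k=(1/\gamma+o(1))p.$$
The determinant has Wilks' distribution. It is distributed as a product of $k$ independent $\mathrm{Beta}(d_j,k/2)$ variables, with $d_j=(p-k-j+1)/2\sim p/2$ for $1\le j\le k$ (Muirhead, 1982, §10.5). The logarithm of the $(-\kappa/2)$-th moment of factor $j$ is
$$\int_0^{k/2}\big[\psi(d_j+x)-\psi(d_j+x-\kappa/2)\big]dx=O(k),$$
because $\gamma>1$. Altogether,
$$\mathbb EZ^2\le\bar F^2e^{O(T+k^2)}=\bar F^2e^{o(N)}.$$

**Step 2: an approximate fit.** The Paley–Zygmund inequality gives $\Pr(Z\ge\bar F/4)\ge e^{-o(N)}$. The distance from $X$ to this event is 1-Lipschitz. By Gaussian concentration, with high probability there is an $X'$ with $\|X-X'\|=o(\sqrt N)$ and $Z(X')\ge\bar F/4$.

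For this $X'$, some regular $u$ has $F(u)\ge\bar F/4$ and $\mathcal M((X')^u,u)\ge-\delta_nT$. Its squared residual under $X'$ is at most $2\eta^2\ln(4/\bar F)=o(N)$. Since $u$ has unit columns, passing from $X'$ to $X$ changes the residual by at most $\|X-X'\|$. Together with (6), this gives
$$\sum_t\|X_t^\top u_t-\sqrt s\,b\|^2=o(N),\qquad\mathcal M(X,u)\ge-o(T).$$

**Step 3: an exact fit on almost all tasks.** Among matrices of rank at most $k$, let $V$ minimize
$$\Phi(V)=\frac1{\sqrt n}\sum_t\|X_t^\top v_t-\sqrt s\,b\|+\frac12\|V-u\|^2.$$
Since $\Phi(u)=o(T)$, the difference $\Delta=V-u$ has $\|\Delta\|=o(\sqrt T)$. In particular, $\|V\|^2=(1+o(1))T$.

For any square matrices $C,C'$, the curve $(I+\epsilon C)V(I+\epsilon C')$ has rank at most $k$. So $\Phi$ has nonnegative directional derivatives at $V$ along the linear space $\mathcal S=\{CV+VC'\}$. As $\Phi$ is convex, it has a subgradient $Q$ at $V$ orthogonal to $\mathcal S$. Thus
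$$Q=R(\lambda)+\Delta,\qquad V^\top Q=0,\qquad QV^\top=0,$$
where $\lambda\in\mathcal B$ and $\|\lambda_t\|=1$ for every task that $V$ does not fit exactly.

Now $u^\top Q=-\Delta^\top Q$ and $\operatorname{rank}\Delta\le2k$. By Lemma A.6(i), with high probability
$$\|u^\top Q\|_*\le\|\Delta\|\,\|Q\|_{(2k)}=o(T).$$
The same bound holds for $Qu^\top$. The nonzero singular values of $u$ are at least $\sqrt{T/(2k)}$, so
$$\|\Pi(Q)\|_*\le\|\Pi_cQ\|_*+\|Q\Pi_r\|_*=o(\sqrt{kT}).$$
For every $\xi\in\Xi(u)$, it follows that
$$\langle R(\lambda),\xi\rangle\le\|\Pi(Q)\|_*\|\xi\|_{\rm op}+\|\Delta\|\|\xi\|=o(T).$$
Since $\mathcal M(X,u)\ge-o(T)$, we obtain $(\gamma-\sqrt\gamma)\|\lambda\|^2=o(T)$. Hence only $o(T)$ tasks are not fitted exactly. Dividing $V$ by $\sqrt s$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

Suppose $P<N$. Given the features, the labels have a density on $\mathbb R^N$. The attainable labels form a linear image of a finite union of manifolds of dimension at most $P$, which is a null set. So $G_k=\infty$ almost surely.

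Now let $P\ge N$. Let $D_k$ be the minimum of $\|W-L\|^2/T$ over interpolants of rank at most $k$. It depends only on the solution sets, so we may use the representation in Lemma A.4.

Split off the first column, writing $X_t=[x_t,\tilde X_t]$. Let $\Pi_L$ project onto the column space of $L$. Let $\mathcal U$ be the compact set of matrices $u$ with unit columns and $\operatorname{rank}((I-\Pi_L)u)\le k$. Define
$$S=\frac1{\sqrt T}\max\Big\{\sum_t\langle x_t,u_t\rangle:\ u\in\mathcal U,\ \tilde X_t^\top u_t=0\text{ for all }t\Big\},$$
with $S=-\infty$ if the set is empty.

**From $S$ to the error.** Given an interpolant $W$, normalize the columns of $W-L$. The resulting $u$ is feasible for $S$, and
$$\langle x_t,u_t\rangle=\frac{\sqrt n\,\rho_t}{\|w_t-l_t\|}.$$
Hölder's inequality gives
$$\Big(\sum_t\rho_t^{2/3}\Big)^3\le\Big(\sum_t\frac{\rho_t}{\|w_t-l_t\|}\Big)^2\|W-L\|^2\le\frac{TS^2}n\|W-L\|^2.$$
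Thus, whenever an interpolant exists, $S>0$ and $D_k\ge(\frac1T\sum_t\rho_t^{2/3})^3N/S^2$.

**A tail bound for $S$.** Fix $\alpha,\beta>0$ and condition on the $x_t$. Apply Lemma A.1 to the $\tilde X_t$, with $\xi=u\in\mathcal U$, with each $\lambda_t$ on the sphere of radius $\beta/\sqrt T$, and with $f=-\frac\alpha{\sqrt T}\sum_t\langle x_t,u_t\rangle$. We have
$$\min_u\max_\lambda(Y+f)\le\frac\beta{\sqrt T}\sum_t\zeta_t-\alpha S.$$
Apply the decreasing function $z\mapsto e^{-z}$ to the comparison and take expectations. Since $\alpha x_t-\beta H_t$ has the law of $\sqrt{\alpha^2+\beta^2}\,H_t$, we obtain
$$e^{\beta^2/2}\,\mathbb Ee^{\alpha S}\le\mathbb E\exp\Big(\sqrt{\tfrac{\alpha^2+\beta^2}T}\max_{u\in\mathcal U}\langle H,u\rangle\Big)\cdot\Big(\mathbb Ee^{-\beta\chi_{n-1}/\sqrt T}\Big)^T.$$

By Cauchy–Schwarz,
$$\frac1{\sqrt T}\max_{u\in\mathcal U}\langle H,u\rangle\le\big(\|(I-\Pi_L)H\|_{(k)}^2+\|\Pi_LH\|^2\big)^{1/2}.$$
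The two summands are independent. The first is stochastically at most $\|H\|_{(k)}^2$, and the second is $\chi^2_{rT}$. Put $P'=P+rT$ and $N'=(n-2)T$. Lemmas A.2 and A.3 now give
$$\ln\mathbb Ee^{\alpha S}\le\Lambda/2+\Psi_{P'}\big(\sqrt{\alpha^2+\beta^2}\big)-\Psi_{N'}(\beta).$$
Let $d=P'-N'=P-N+(r+2)T$ and choose $\beta^2=\alpha^2N'/d$. By homogeneity, the difference of the $\Psi$ terms is
$$\frac{P'}d\Psi_d(\alpha)-\frac{N'}d\Psi_d(\alpha)=\Psi_d(\alpha)\le\frac{\alpha^2}2+\alpha\sqrt d.$$
Markov's inequality yields
$$\Pr\big(S\ge\sqrt d+\alpha\big)\le e^{(\Lambda-\alpha^2)/2}.$$

**Conclusion.** Take $\alpha^2=\Lambda+\sqrt\Lambda$, and recall that $\Lambda\ge\ln p\to\infty$. With the limit of $\rho_t$ from Lemma A.4, we get with high probability
$$D_k\ge(1-o(1))\frac{N(\sigma^2+\tau^2(1-n/p))}{(\sqrt d+\sqrt\Lambda)^2}.\tag{8}$$
In the original model, $E=[e_1,\dots,e_T]$ has $\|E\|/\sqrt T=(1+o(1))\tau$ with high probability. The triangle inequality $\sqrt{G_k}+\|E\|/\sqrt T\ge\sqrt{D_k}$ then gives (2). ∎

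### A.3 Proof of Theorem 3.3

With high probability, $\|E\|_{\rm op}=O(1)$. For every $W$ of rank at most $k$,
$$|\langle W-L,E\rangle|\le\sqrt{k+r}\,\|W-L\|\,\|E\|_{\rm op}.$$
Since $k+r=o(T)$, we have, uniformly over such $W$,
$$G(W)=\tau^2+\frac{\|W-L\|^2}T+o(1)\Big(1+\frac{\|W-L\|}{\sqrt T}\Big).\tag{9}$$
It therefore suffices to prove (3) with $D_k$ in place of $G_k-\tau^2$. The lower bound follows from (8), because $d/N\to\gamma-1$ and $\Lambda/N\to\gamma h(\theta)$.

For the upper bound, use Lemma A.4 again. Fix $\gamma'\in(1,\gamma)$ and take $k'\sim\gamma'\theta n$. Each of the following constructions gives, with high probability, a matrix $V$ of rank at most $k'$ with $\|V\|^2\le(C+o(1))T$ that solves $X_t^\top v_t=b$ for all but $o(T)$ tasks.

- Lemma A.7 gives $C=1/s(\theta)$.
- If $\gamma'\theta>1$, fit each task with minimum norm on the first $k'$ coordinates. Then $\|v_t\|^2$ has the law of $n/\chi^2_{k'-n+1}$, so $C=1/(\gamma'\theta-1)$.
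- If $\gamma'(1-\theta)>1$, divide the tasks into $k'$ nearly equal groups and fit one minimum-norm vector to each. A group has $n_g\sim p/(\gamma'(1-\theta))$ equations, and the squared norm of its vector has the law of $n_g/\chi^2_{p-n_g+1}$. So $C=1/(\gamma'(1-\theta)-1)$.

It remains to fit the exceptional tasks. Let $J$ be their set. Since $\rho_t^2\to\nu^2$ in $L^1$, we may enlarge $J$ so that, with high probability,
$$|J|=o(T),\qquad\max_{t\notin J}\rho_t^2\le\nu^2+o(1),\qquad\sum_{t\in J}\rho_t^2=o(T).$$

Put $j=\lfloor p/(4n)\rfloor$. For any fixed $j$ tasks, their joint feature matrix has least singular value at least $\sqrt p/4$, except with probability $2e^{-p/32}$. There are at most $(eT/j)^j=e^{O(p\ln n/n)}=e^{o(p)}$ such sets. So with high probability the bound holds for all of them, and hence for all smaller sets.

Divide $J$ into $\lceil|J|/j\rceil=o(n)$ groups of size at most $j$. Each group has a common solution of squared norm at most $16jn/p\le4$. Replace the columns of $V$ in that group by this solution.

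Now $W=L+V\operatorname{diag}(\rho)$ fits every task. Its rank is at most $r+k'+o(n)\le k$, and
$$\|W-L\|^2/T\le C\nu^2+o(1).$$
Choose the best construction and let $\gamma'\uparrow\gamma$. This proves (3), and (4) follows. ∎

### A.4 Proof of Corollary 4.1

A replay-consistent network interpolates $m$ samples from every task, so the lower bounds apply. For the upper bound, apply Theorem 3.3 with $m$ samples per task and width $k-1$. Replace the last column by the vector nearest to $w_T^*$ that fits all $n$ samples of task $T$. This raises the rank by at most one. The new column has expected squared error $n\sigma^2/(p-n-1)=O(1)$, so with high probability it adds $o(1)$ to the average error. ∎

## Appendix B: Limitations and Future Work

The height (4) is obtained by letting the dimensions grow first and then taking $\gamma\downarrow1$. We do not prove that an interpolant exists when $P=N$ exactly. For $1/16<T/p<16$, a factor $\ln4$ remains between our bounds at the peak.

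The upper bound assumes $n=o(p)$ and shared structure of rank $o(n)$. Tasks whose shared rank is comparable to the width may have a different peak. Finally, the interpolant in Lemma A.7 comes from an existence argument. Whether gradient descent, or any efficient method, reaches the height (4) is open.
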